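# Critical Weights of Singular Learning Machines and Breaking of the Symmetry of Generalization and Training Errors

Claude

*Autonomous unpublished manuscript*

**Key Words:** singular learning machines, resolution of singularities, regularization, learning coefficient, symmetry breaking

## Abstract

When a singular learning machine is trained by maximum likelihood, its generalization and training errors are asymptotically $\mu/n$ and $-\mu/n$. This paper determines when the symmetry survives a penalty with weight $\lambda_n=o(n)$. For diverging weights, the learning coefficient is a step function of the growth exponent of $\lambda_n$, with finitely many rational jump points. The symmetry holds between the jumps and fails at every jump, and the total asymmetry at a jump is given by an exact sum rule. Above a final threshold, the two errors are asymptotically equal. The theory covers nonsmooth penalties, and it is extended to data-dependent weights and noncompact parameter sets. For three-layer perceptrons with weight decay, all exponents and coefficients are calculated. They show that the previously stated sufficient condition $\lambda_n=o(\sqrt n)$ is not sufficient.

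## 1 Introduction

A learning machine with redundant hidden units realizes the true distribution on an analytic set of parameters, and its Fisher information degenerates there. Such a machine is usually trained with a penalty, for example weight decay. We study how the weight $\lambda_n$ of the penalty affects the relation between the generalization error and the training error.

Using resolution of singularities, Watanabe (2004, Theorem 1) stated that the two errors are $\mu/n+o(1/n)$ and $-\mu/n+o(1/n)$ whenever $\lambda_n=o(\sqrt n)$. The later treatment (Watanabe, 2009, Section 6.4) proves this symmetry under higher moment conditions, for weights that grow more slowly than every power of $n$. For maximum likelihood, realizability can be relaxed to a relatively finite variance (Watanabe, 2018, 2022). These are the results closest to ours.

Polynomial weights have been studied mainly through the distribution of the estimator. In linear regression, the penalty $\sum|w_i|^p$ with $p<1$ has the critical weight $n^{p/2}$ (Knight & Fu, 2000). Yoshida and Yoshida (2023) obtained limit distributions in nonidentifiable models in which the penalty selects one true parameter. These works do not address the symmetry.

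In this paper, we give a necessary and sufficient condition for the symmetry among all diverging weights of order $o(n)$. We show that it is broken wherever the learning coefficient jumps, measure the amount of breaking, and find the identity that replaces it along the regularization path. Only second moments are needed. It also follows that Theorem 1 of Watanabe (2004) is false as stated: it fails for the perceptron of that paper with a gaussian prior and $\lambda_n=n^{1/4}$.

Several tools are borrowed. The normal crossing form of the likelihood is due to Watanabe (2004, 2009). Sets of limiting scores were used by Dacunha-Castelle and Gassiat (1997) and Liu and Shao (2003). The passage to a limiting minimization problem follows the method of Geyer (1994) and Knight and Fu (2000).

Section 2 defines the errors and Section 3 states the results. Sections 4 and 5 prepare the geometry and the probability, and Section 6 proves the main theorem. Section 7 treats noncompact parameter sets and perceptrons, and Section 8 concludes.

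## 2 Generalization and Training Errors

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$. Let $p(x|w)$, $w\in W\subset\mathbf R^d$, be a learning machine, and let $w_0\in W$ be an optimal parameter, so that
$$h(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=E[h(X,w)]\ge0,\qquad R(w)=\frac1n\sum_{i=1}^n h(X_i,w).$$
Put $W_0=\{w\in W;\,K(w)=0\}$. Given a penalty $f$ and a weight $\lambda_n\ge0$, let $\hat w$ be any measurable minimizer of
$$nR(w)+\lambda_nf(w).$$
Adding a constant to $f$ does not change $\hat w$, so we always normalize
$$\min_{W_0}f=0 .$$
Outside $W_0$, the penalty may be negative. The generalization and training errors are
$$E_g(n)=E[K(\hat w)],\qquad E_t(n)=E[R(\hat w)].$$

**Definition.** The *symmetry* holds with learning coefficient $\mu\in[0,\infty)$ if $nE_g(n)\to\mu$ and $nE_t(n)\to-\mu$. The *strong symmetry* holds if, in addition, $nE|K(\hat w)+R(\hat w)|\to0$.

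We write $x_n\ll y_n$ for $x_n/y_n\to0$, and $x_+=\max(x,0)$. The letter $C$ denotes constants that may change from line to line.

## 3 Main Theorem

Three conditions are used.

**(C.1)** $W$ is compact and subanalytic. The function $f$ is bounded and lower semicontinuous, and its graph is subanalytic.

**(C.2)** The map $w\mapsto h(\cdot,w)$ extends to an $L^2(q)$-valued analytic function near $W$, and $h(x,\cdot)$ is continuous on $W$ for almost every $x$.

**(C.3)** Either $q(x)=p(x|w_0)$, or $E[h(X,w)^2]\le CK(w)$ on $W$.

**Remark.** Compact sets defined by finitely many analytic inequalities, as in Watanabe (2009), are subanalytic. We do not treat the arbitrary boundaries formally allowed in Watanabe (2004). Admissible penalties include $-\log\pi$ for a positive analytic prior $\pi$, the sum $\sum|w_i|^p$ for rational $p>0$, the number of nonzero parameters, and the rank of a matrix.

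The constants in the theorem are defined directly from the machine and the penalty. Let
$$\beta^*=\sup\{\beta\in(0,1];\ f\ge-CK^\beta\text{ on }W\text{ for some }C\}.$$
For $0\le\beta<\beta^*$, let $S_\beta$ be the set of all $L^2(q)$ limits of $h(\cdot,w_i)/\sqrt{K(w_i)}$ along sequences with
$$0<K(w_i)\to0,\qquad f(w_i)/K(w_i)^\beta\to0 .$$
Let $Z(v)$ be the centered gaussian process with covariance $\mathrm{Cov}(v(X),v'(X))$, and put
$$\mu(\beta)=\frac14E\Big[\sup_{v\in S_\beta}Z(v)_+^2\Big].$$
Here a separable version is used, and the supremum over the empty set is zero.

**Theorem 1** *Assume (C.1), (C.2), and (C.3). Then $\beta^*$ is a positive rational number. The function $\mu(\beta)$ is a finite, nonincreasing, right-continuous step function with finitely many jump points $\beta_1<\dots<\beta_m$, all rational. Put $\beta_0=0$, $\beta_{m+1}=\beta^*$, and $\mu_j=\mu(\beta_j)$. For $\lambda_n=o(n)$, the following statements hold.*

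*(1) If*
$$n^{\beta_j}\ll\lambda_n\ll n^{\beta_{j+1}}\tag{1}$$
*for some $0\le j\le m$, the strong symmetry holds with coefficient $\mu_j$. The strong symmetry also holds if $\lambda_n$ has a finite limit.*

*(2) If $\lambda_n/n^{\beta_j}\to c\in(0,\infty)$ with $1\le j\le m$, then $nE_g(n)$ and $nE_t(n)$ have limits depending only on $j$ and $c$. Their sum $\Delta_j(c)$ is strictly negative for every $c$, and*
$$\int_0^\infty\Delta_j(c)\,\frac{dc}{c}=-2\beta_j(\mu_{j-1}-\mu_j).\tag{2}$$

*(3) If $\beta^*<1$ and $\lambda_n/n^{\beta^*}\to c\in(0,\infty)$, the strong symmetry fails. Both $nE_g(n)$ and $nE_t(n)$ have limits depending only on $c$, and their sum vanishes for at most one value $c=c^*$.*

*(4) If $\beta^*<1$ and $\lambda_n\gg n^{\beta^*}$, then*
$$E_g(n)\sim E_t(n)\sim\Big(\frac{\beta^*A\lambda_n}{n}\Big)^{1/(1-\beta^*)},\qquad A=\limsup_{K(w)\to0+}\frac{-f(w)}{K(w)^{\beta^*}}\in(0,\infty).$$

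*(5) Let $\lambda_n\to\infty$. The strong symmetry holds if and only if equation (1) holds for some $j$. The same is true of the symmetry, provided that $\lambda_n/n^{\beta^*}$ does not accumulate at $c^*$.*

**Remark.** The exceptional constant can occur. For the normal model with mean $w\in[-1,1]^2$, unit covariance, $w_0=0$, and $f=|w_1|+w_2$, the sum in part (3) is $c^2-cE[(|Y|-c)_+]$, where $Y$ is standard normal.

The next theorem allows the weight to be chosen from the data by any rule. A sequence of weights is called *moderate* if it is both $O(n^{\beta^*})$ and $o(n)$.

**Theorem 2** *Under the same conditions, let the weight be a measurable function $\hat\lambda_n$ of the samples.*

*(1) If $\hat\lambda_n$ lies between two deterministic sequences satisfying equation (1) with the same $j$, the strong symmetry holds with coefficient $\mu_j$.*

*(2) If $\hat\lambda_n$ is bounded by a deterministic moderate sequence, then*
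$$E\Big|\,nK(\hat w)+nR(\hat w)+2\,\frac{\log(1+\hat\lambda_n)}{\log n}\,\hat\lambda_nf(\hat w)\Big|\to0.\tag{3}$$

## 4 Resolution of Singularities

We use the following known results. The first two are forms of Hironaka's theorem (Hironaka, 1964; Bierstone & Milman, 1988, Theorem 0.1 and Section 4). The third is the curve selection lemma (see van den Dries & Miller, 1996).

**Theorem 3** *(1) A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.*

*(2) Suppose that an analytic function on a real analytic manifold vanishes identically on no component. After composition with a proper surjective analytic map from another manifold, it is locally a monomial times a nonvanishing analytic function.*

*(3) If $u$ is in the closure of a subanalytic set, there is a continuous curve $v(t)$, $0\le t\le1$, with $v(0)=u$ that lies in the set for $t>0$.*

We apply these results to the Kullback information and the graph of the penalty together. Multi-index notation is used.

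**Theorem 4** *There are a finite disjoint union $U$ of cubes $[0,1]^r$ and maps $g:U\to W$, $\kappa,F:U\to\mathbf R$, and $a:U\to L^2(q)$, analytic on each cube, with the following properties.*

*(1) $F\ge f\circ g$. Every $w\in W$ has a lift, that is, a point $u$ with $g(u)=w$ and $F(u)=f(w)$.*

*(2) $K\circ g=\kappa^2$. On each cube, either $\kappa\equiv0$ (a null cube) or $\kappa=e_1(u)u^k$. Also $F=\sigma e_2(u)u^l$ with $\sigma\in\{-1,0,1\}$. The functions $e_1,e_2$ are positive.*

*(3) For almost every $x$, $h(x,g(u))=\kappa(u)a(x,u)$ for all $u$. Moreover $E[a(X,u)]=\kappa(u)$, and on each cube $a(x,u)=\sum_\alpha a_\alpha(x)u^\alpha$ with $\sum_\alpha\|a_\alpha\|_2<\infty$.*

(Proof) The closure of the graph of $f$ is compact and subanalytic. It is therefore the image of a compact manifold under an analytic map $(g,F)$. Lower semicontinuity gives (1).

On each component, apply Theorem 3(2) to the product of those functions among $K\circ g$ and $F$ that are not identically zero. By unique factorization, each factor becomes locally a monomial times a unit. The exponents of $K\circ g$ are even, since it is nonnegative. Cover the manifold by finitely many small boxes, divide them into orthants, and rescale. This gives (2). We take the boxes so small that the Taylor coefficients of $1/e_1$ and of $h(\cdot,g(u))=\sum h_\alpha u^\alpha$ are absolutely summable.

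If $q=p(\cdot|w_0)$, then $E[e^{-h}]\le1$, and hence
$$K(w)\ge E[e^{-h(X,w)}+h(X,w)-1].\tag{4}$$
Thus, in both cases of (C.3), $h=0$ on null cubes. There we set $a=0$.

On any other cube, suppose that $h_\alpha\ne0$ for some $\alpha$ with $\alpha_i<k_i$, and let $j$ be the least such $\alpha_i$. Fix the other coordinates so that the coefficient $v\in L^2(q)$ of $u_i^j$ is nonzero. As $u_i\to0$, we have $h/u_i^j\to v$ in $L^2(q)$, and almost everywhere along a sequence. Along that sequence $\liminf K/u_i^{2j}>0$, either by $E[h^2]\le CK$ or by equation (4) and Fatou's lemma. This contradicts $K=O(u_i^{2k_i})$.

Hence the series is divisible by $u^k$, and $a=(h\circ g)/\kappa$ has the required expansion. For almost every $x$ that expansion converges uniformly, so the identity holds for all $u$ by continuity. Finally $\kappa E[a]=\kappa^2$ gives $E[a]=\kappa$. (Q.E.D.)

Let $U_0=\{\kappa=0\}$. Then $F\ge0$ on $U_0$, and there is a point $o\in U_0$ with $F(o)=0$. For $u\in U_0$ define
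$$\phi_\beta(u)=\liminf_{v\to u,\ \kappa(v)>0}\frac{F(v)}{\kappa(v)^{2\beta}},\qquad D_\beta=\{u\in U_0;\ \phi_\beta(u)=0\}.$$
The function $\phi_\beta$ is lower semicontinuous, and it equals $+\infty$ on null cubes. Let $\mathcal B$ be the finite set consisting of $0$, $\beta^*$, and all ratios $l_i/(2k_i)\le\beta^*$ with $k_i>0$ on non-null cubes with $\sigma=1$.

**Theorem 5** *(1) The number $\beta^*$ is positive and rational, and*
$$F\ge-C\kappa^{2\beta^*}.\tag{5}$$
*If $\beta^*<1$, then $A=-\min\phi_{\beta^*}\in(0,\infty)$.*

*(2) For $0\le\beta<\beta^*$, we have $\phi_\beta\ge0$, and the sets $D_\beta$ are compact and nonincreasing in $\beta$. If $\beta<\gamma\le\beta^*$ and $(\beta,\gamma)\cap\mathcal B=\emptyset$, then*
$$D_\beta=\overline{\{\phi_\gamma<\infty\}}.\tag{6}$$

*(3) For $0\le\beta<\beta^*$, $S_\beta=\{a(\cdot,u);\ u\in D_\beta\}$.*

(Proof) (1) Since $F\ge0$ on $U_0$, a cube with $\sigma=-1$ is not null, and on it $k_i>0$ implies $l_i>0$. By Theorem 4(1), $f\ge-CK^\beta$ is equivalent to $F\ge-C\kappa^{2\beta}$. This holds for some $C$ exactly when $l_i\ge2\beta k_i$ for all $i$ on all such cubes. So $\beta^*$ is the minimum of $1$ and finitely many positive ratios $l_i/(2k_i)$, and equation (5) holds.

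If $\beta^*<1$, one of these ratios equals $\beta^*$. Then $\phi_{\beta^*}<0$ at the point where $u_i=0$ and the other coordinates are $1$. The equality $A=-\min\phi_{\beta^*}$ follows from Theorem 4(1) and compactness.

(2) Equation (5) gives $\phi_\beta\ge0$, so $D_\beta=\{\phi_\beta\le0\}$ is closed. For any $\gamma>\beta$, $\phi_\gamma(u)<\infty$ implies $\phi_\beta(u)\le0$. This proves the monotonicity and the inclusion $\supset$ in equation (6).

Conversely, let $u\in D_\beta$. Its cube is not null. If $\sigma\le0$, then $\phi_\gamma(u)\le0$. If $\sigma=1$, there is an index $i$ with $u_i=0$ and $l_i>2\beta k_i$, since otherwise $F/\kappa^{2\beta}$ would be bounded away from zero near $u$. There are two cases.

- If $k_i=0$, then $F$ vanishes on the face $v_i=0$, and this face contains points with $\kappa>0$ arbitrarily near $u$. Hence $\phi_\gamma(u)=0$.
- If $k_i>0$, then $l_i\ge2\gamma k_i$ by the assumption on $\mathcal B$. Hence $\phi_\gamma$ is finite at the points of that face whose other coordinates are positive. These points belong to $U_0$ and have $u$ in their closure.

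(3) Lift a sequence in the definition of $S_\beta$ and take a convergent subsequence. Its limit $u$ belongs to $D_\beta$, and $h/\sqrt K$ converges to $a(\cdot,u)$. Conversely, for $u\in D_\beta$ take $v_i\to u$ with $F(v_i)/\kappa(v_i)^{2\beta}\to0$. The sequence $w_i=g(v_i)$ is admissible because $-CK(w_i)^{\beta^*}\le f(w_i)\le F(v_i)$. (Q.E.D.)

## 5 Likelihood Function and Empirical Process

Define
$$\xi_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\{\kappa(u)-a(X_i,u)\},$$
so that $nR(g(u))=n\kappa(u)^2-\sqrt n\,\kappa(u)\xi_n(u)$. Let $\|\cdot\|$ be the supremum norm of $C(U)$.

**Theorem 6** *The process $\xi_n$ converges in law in $C(U)$ to a continuous version $\xi$ of $Z(a(\cdot,u))$. The variables $\|\xi_n\|^2$ are uniformly integrable.*

(Proof) On each cube, $\xi_n=\sum_\alpha Z_{n,\alpha}u^\alpha$, where $Z_{n,\alpha}=n^{-1/2}\sum_i\{Ea_\alpha-a_\alpha(X_i)\}$. Any finite collection of these coefficients satisfies the central limit theorem. Their squares are uniformly integrable, because their second moments equal those of the limit. The supremum of the sum over $|\alpha|>j$ has $L^2$ norm at most $\sum_{|\alpha|>j}\|a_\alpha\|_2$, which tends to zero uniformly in $n$. The same bound holds for the gaussian series. Both assertions follow. (Q.E.D.)

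We need two standard facts on centered gaussian measures in separable Banach spaces (Bogachev, 1998, Sections 3.5 and 3.6). First, the support $\Sigma$ of the law of $\xi$ is a closed linear subspace. Second, $\xi$ can be represented as an almost surely norm-convergent series $\sum Y_i\psi_i$, with $\psi_i\in C(U)$ and independent standard normal $Y_i$.

We now replace $\xi_n$ by a deterministic function $\zeta\in C(U)$. For real $n>0$, $\lambda\ge0$, and $u\in U$, put
$$s=\sqrt n\,\kappa(u),\qquad G=s^2,\qquad T=s^2-s\zeta(u),\qquad P=\lambda F(u).$$
A value of $(G,T,P)$ at a minimizer of $T+P$ is called an *optimal triple* for $(n,\lambda,\zeta)$. By Theorem 4(1), $(nK(\hat w),nR(\hat w),\lambda_nf(\hat w))$ is an optimal triple for $(n,\lambda_n,\xi_n)$.

Equation (5) gives
$$P\ge-C\lambda n^{-\beta^*}s^{2\beta^*}.\tag{7}$$
If $\lambda$ is bounded by a moderate sequence, it follows that $P\ge-s^2/2-C$ for large $n$. Comparison with the point $o$ gives $T+P\le0$ at a minimizer. Hence $s\le C(1+\|\zeta\|)$, and every optimal triple satisfies
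$$|G|+|T|+|P|\le C(1+\|\zeta\|^2).\tag{8}$$

Since $\mathcal B$ is finite, every moderate sequence has a subsequence of one of the following types. For each type we define a limiting penalty $\Phi(u,s)$ for $u\in U_0$ and $s>0$. We always put $\Phi(u,0)=0$.

- **Type I.** $\lambda_n/n^\beta\to c\in(0,\infty)$, where $\beta\in\mathcal B$ and $\beta<1$. Put $\Phi=cs^{2\beta}\phi_\beta(u)$.
- **Type II.** $n^\beta\ll\lambda_n\ll n^\gamma$, where $\beta<\gamma$ are consecutive in $\mathcal B$. Put $\Phi=0$ on $\overline{\{\phi_\gamma<\infty\}}$ and $\Phi=\infty$ elsewhere.
- **Type III.** $\lambda_n\to0$. Put $\beta=\gamma=0$ and define $\Phi$ as in Type II.

Let
$$\ell(u,s)=s^2-s\zeta(u)+\Phi(u,s),\qquad Q(\zeta)=\inf_{u\in U_0,\ s\ge0}\ell(u,s).$$

**Theorem 7** *Let $n\to\infty$ through real values, let $\lambda_n$ be of one of these types, and let $\zeta_n\to\zeta$. Every limit point of optimal triples for $(n,\lambda_n,\zeta_n)$ has the form*
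$$(G,T,P)=(s^2,\ s^2-s\zeta(u),\ \Phi(u,s)),\tag{9}$$
*where $(u,s)$ minimizes $\ell$. Every minimizer of $\ell$ satisfies*
$$G+T+2\beta P=0.\tag{10}$$

(Proof) When $\kappa(v)>0$ and $s=\sqrt n\,\kappa(v)$, we have, for every $\delta\in\mathcal B$,
$$\lambda_nF(v)=\frac{\lambda_n}{n^\delta}\,s^{2\delta}\,\frac{F(v)}{\kappa(v)^{2\delta}}.\tag{11}$$

Firstly, we show that $\limsup\min(T+P)\le\ell(u,s)$ for all $(u,s)$. For $s=0$, use the point $o$. Let $s>0$, and let $y>\phi_\delta(u)$ be real. Since $\delta$ is rational, the set $\{\kappa>0,\ F<y\kappa^{2\delta}\}$ is subanalytic, and $u$ is in its closure. Along the curve of Theorem 3(3), $\kappa$ takes all small positive values. So, for all large $n$, this set contains a point $v_n$ with $\sqrt n\,\kappa(v_n)=s$, and $v_n\to u$. By equation (11),
$$\lambda_nF(v_n)\le\lambda_nn^{-\delta}s^{2\delta}y.$$
In Type I, take $\delta=\beta$ and let $y\downarrow\phi_\beta(u)$. In Types II and III, take $\delta=\gamma$. This gives the bound $s^2-s\zeta(u)$ on $\{\phi_\gamma<\infty\}$, and by continuity on its closure.

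Secondly, let $u_n$ be minimizers. By equation (8), we may pass to a subsequence with $u_n\to u$, $s_n\to s$, and $P_n\to P$. Then $u\in U_0$. We claim that $P\ge\Phi(u,s)$. For $s=0$ this follows from equation (7). For $s>0$ we consider each type.

- In Type I, use equation (11) with $\delta=\beta$.
- In Type II, $\phi_\beta(u)>0$ would give $P_n\to\infty$ by equation (11). Hence $u\in D_\beta$, so $\Phi(u,s)=0$ by equation (6). Also $P\ge0$ by equation (7).
- In Type III, the cube of $u$ is not null and $F$ is bounded, so $P=\Phi(u,s)=0$.

The two steps give
$$Q(\zeta)\le\ell(u,s)\le s^2-s\zeta(u)+P\le Q(\zeta),$$
which proves equation (9).

Lastly, at a minimizer with $s>0$ we have $0=s\,\partial_s\ell=2s^2-s\zeta(u)+2\beta\Phi(u,s)$. At a minimizer with $s=0$, all three terms of equation (10) vanish. (Q.E.D.)

The function $Q$ is concave and satisfies $-C(1+\|\zeta\|^2)\le Q(\zeta)\le0$, so it is continuous. The next proof is a variant of the usual convexity argument for uniqueness of a gaussian maximizer (compare Kim & Pollard, 1990).

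**Theorem 8** *For $\zeta=\xi$, almost surely all minimizers of $\ell$ have the same triple (9).*

(Proof) Write $\xi=\sum Y_i\psi_i$. A finite concave function of one variable is differentiable outside a countable set. By Fubini's theorem, almost surely $t\mapsto Q(\xi+t\psi_i)$ is differentiable at $0$ for every $i$. Each minimizer satisfies
$$Q(\xi+t\psi_i)\le Q(\xi)-ts\psi_i(u)\qquad(t\in\mathbf R).$$
Hence $s\psi_i(u)$ does not depend on the minimizer, and neither does $G-T=s\xi(u)$. Together with $T+P=Q(\xi)$ and equation (10), this determines the triple, because
$$2(1-\beta)P=2Q(\xi)+(G-T)$$
and $\beta<1$. (Q.E.D.)

The last theorem of this section converts deterministic limits into limits of expectations.

**Theorem 9** *Let $I_n\subset[0,\infty)$ be compact intervals, possibly single points, with moderate upper ends. Let $\Psi_n(\lambda,G,T,P)$ be continuous, with $|\Psi_n|\le C(|G|+|T|+|P|)$. Suppose that, for almost every $\zeta$ under the law of $\xi$, we have $\Psi_n\to\Psi(\zeta)$ for all sequences $\zeta_n\to\zeta$, all $\lambda_n\in I_n$, and all corresponding optimal triples. Then, for any random weight $\hat\lambda_n\in I_n$,*
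$$E\big[\Psi_n(\hat\lambda_n,nK(\hat w),nR(\hat w),\hat\lambda_nf(\hat w))\big]\to E[\Psi(\xi)].$$

(Proof) Let $\Psi_n^+(\zeta)$ and $\Psi_n^-(\zeta)$ be the maximum and minimum of $\Psi_n$ over $\lambda\in I_n$ and the corresponding minimizers. Being a minimizer is a closed condition and $I_n\times U$ is compact, so these functions are semicontinuous, hence Borel. The variable in question lies between $\Psi_n^-(\xi_n)$ and $\Psi_n^+(\xi_n)$.

By Skorokhod's representation theorem, we may calculate the expectations of these bounds with versions satisfying $\xi_n\to\xi$ almost surely. Both bounds then converge almost surely to $\Psi(\xi)$. They are uniformly integrable by equation (8) and Theorem 6. (Q.E.D.)

## 6 Proof of the Main Theorem

We prove Theorems 1 and 2 together. For $0\le\beta<\beta^*$, put
$$M_\beta(\zeta)=\frac14\max_{u\in D_\beta}\zeta(u)_+^2,$$
with value zero if $D_\beta$ is empty. By Theorems 5(3) and 6, $\mu(\beta)=E[M_\beta(\xi)]<\infty$. By Theorem 5(2), $M_\beta$ is nonincreasing in $\beta$, and it is constant on $[\delta,\gamma)$ for consecutive $\delta<\gamma$ in $\mathcal B$. This proves the opening assertions of Theorem 1.

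For a weight of Type I, II, or III, Theorems 7, 8, and 9 give
$$nE_g(n)\to E[G],\qquad nE_t(n)\to E[T],\qquad nE|K(\hat w)+R(\hat w)|\to2\beta E|P|,\tag{12}$$
where $(G,T,P)$ is the triple for $\zeta=\xi$. If $\lambda_n$ has a finite limit, then $\beta=0$, so the strong symmetry holds.

**Dependence on the constant $c$.** In Type I, write $Q=Q_\beta(c,\zeta)$ and $V(c)=E[Q_\beta(c,\xi)]$. Both are concave in $c$. Any minimizer for $c$ satisfies
$$Q_\beta(c',\zeta)\le Q_\beta(c,\zeta)+(c'-c)P/c\qquad(c'>0).\tag{13}$$
Thus $E[P]/c$ is a supergradient of $V$ at $c$. Rescaling $s$ gives
$$Q_\beta(c,\theta\zeta)=\theta^2Q_\beta(c\,\theta^{2\beta-2},\zeta)\qquad(\theta>0).\tag{14}$$

Suppose that $0<\beta<\beta^*$, and let $\beta^-$ be the predecessor of $\beta$ in $\mathcal B$. Since $\phi_\beta\ge0$, the function $Q_\beta$ is nondecreasing in $c$. We claim that
$$\lim_{c\to0}Q_\beta(c,\zeta)=-M_{\beta^-}(\zeta),\qquad\lim_{c\to\infty}Q_\beta(c,\zeta)=-M_\beta(\zeta).\tag{15}$$
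The first limit follows by exchanging the infima over $c$ and $(u,s)$ and using equation (6). For the second, clearly $Q_\beta\le-M_\beta$. Minimizers satisfy $s\le\|\zeta\|$ and $0\le P\le\|\zeta\|^2/4$. By lower semicontinuity of $\phi_\beta$, each of their limit points as $c\to\infty$ has $s=0$ or $u\in D_\beta$. This gives the opposite inequality in the limit.

**Between the jumps.** For $\beta\in[\beta_j,\beta_{j+1})$, the continuous functions $M_\beta\le M_{\beta_j}$ have the same expectation at $\xi$. Hence they coincide on $\Sigma$.

Let $\zeta_n\to\zeta\in\Sigma$, and let $\lambda_n$ satisfy equation (1). Every subsequence has a further subsequence that is either of Type II with $\beta\in[\beta_j,\beta_{j+1})$ or of Type I with $\beta\in(\beta_j,\beta_{j+1})$. In Type II, $P=0$ and $Q=-M_{\beta_j}(\zeta)$. In Type I, equation (15) shows that $Q_\beta(c,\zeta)=-M_{\beta_j}(\zeta)$ for all $c$, and equation (13) then forces $P=0$.

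By equation (10), all optimal triples therefore converge to
$$\big(M_{\beta_j}(\zeta),\ -M_{\beta_j}(\zeta),\ 0\big).$$
Theorem 9, applied to $G$, $T$, and $|G+T|$, proves Theorem 1(1) and Theorem 2(1).

**At a jump.** Let $\beta=\beta_j$ with $1\le j\le m$. By equations (10) and (12), $\Delta_j(c)=-2\beta E[P]\le0$. By equation (13), this equals $-2\beta cV'(c)$ for all but countably many $c$. A finite concave function is locally absolutely continuous. Equation (15) and dominated convergence give $V(0+)=-\mu_{j-1}$ and $V(\infty)=-\mu_j$. Integration proves the sum rule (2).

Suppose that $\Delta_j(c)=0$ for one $c$. Then $P=0$ almost surely, so the minimizers have $s=0$ or $u\in D_\beta$. Thus $Q_\beta(c,\xi)=-M_\beta(\xi)$ almost surely. By continuity, the equality holds on the whole linear space $\Sigma$. Apply it to $\theta\zeta$ and use equation (14):
$$Q_\beta(c\,\theta^{2\beta-2},\zeta)=-M_\beta(\zeta)\qquad(\zeta\in\Sigma,\ \theta>0).$$
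Letting $\theta\to\infty$ gives $M_{\beta^-}=M_\beta$ on $\Sigma$. This contradicts $\mu_{j-1}>\mu_j$, and Theorem 1(2) is proved.

**At the final threshold.** Let $\beta=\beta^*<1$. By Theorem 5(1),
$$Q_\beta(c,0)=\min_{s\ge0}\,(s^2-cAs^{2\beta})=-\frac{1-\beta}{\beta}(\beta Ac)^{1/(1-\beta)},\tag{16}$$
and the minimum is attained only at $s^2=(\beta Ac)^{1/(1-\beta)}$. Since $P=Q-T\le Q+\|\zeta\|^2/4$, we have $P<0$ for $\zeta$ near $0$. This event has positive probability because $0\in\Sigma$. By equation (12), the strong symmetry fails.

If $E[P]=0$ at two values $c_1<c_2$, then $V$ is constant on $[c_1,c_2]$. The function
$$Q_\beta\Big(\frac{c_1+c_2}2,\zeta\Big)-\frac{Q_\beta(c_1,\zeta)+Q_\beta(c_2,\zeta)}2$$
is then continuous, nonnegative, and of mean zero at $\xi$. So it vanishes on $\Sigma$, and in particular at $\zeta=0$. This contradicts the strict concavity in $c$ of equation (16). Theorem 1(3) follows.

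**Above the final threshold.** Again let $\beta=\beta^*<1$, and put $N=(n/\lambda_n)^{1/(1-\beta)}$. Then $N\to\infty$, $N/n\to0$, and
$$\frac Nn\{nR(g(u))+\lambda_nF(u)\}=N\kappa(u)^2-\sqrt N\kappa(u)\sqrt{N/n}\,\xi_n(u)+N^\beta F(u).$$
So $NK(\hat w)$ and $NR(\hat w)$ are the first two entries of an optimal triple for $(N,N^\beta,\sqrt{N/n}\,\xi_n)$. The last argument tends to zero in probability. By Theorem 7 and equation (16), both entries converge in probability to $(\beta A)^{1/(1-\beta)}$. They are uniformly integrable by equation (8). This proves Theorem 1(4), and it also shows that $nE_g(n)\to\infty$ in this case.

**Necessity.** Parts (1) to (4) hold along subsequences, since a subsequence of any of these forms extends to a full sequence of the same form. Let $\lambda_n\to\infty$. Assume either the strong symmetry, or the symmetry together with the proviso on $c^*$, and let $\mu$ be the coefficient.

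Every subsequence has a further subsequence on which all ratios $\lambda_n/n^{\beta_j}$ converge in $[0,\infty]$. By parts (2), (3), and (4), it must satisfy equation (1) for some $j$. By part (1), $\mu_j=\mu$. The $\mu_j$ are distinct, so $j$ does not depend on the subsequence. This proves Theorem 1(5).

**The identity along the path.** Put
$$\Psi_n=G+T+2P\,\frac{\log(1+\lambda)}{\log n}.$$
Along a sequence of Type I, the ratio of logarithms tends to $\beta$. Along Types II and III, it is bounded and $P\to0$. By Theorem 7, $\Psi_n\to0$ for every moderate sequence and every convergent sequence $\zeta_n$. Theorem 9, applied to $|\Psi_n|$, proves equation (3). (Q.E.D.)

## 7 Discussion

### 7.1 Noncompact Case

On a noncompact parameter set, the unpenalized likelihood ratio can diverge (Hartigan, 1985). Under polynomial growth conditions, any weight growing faster than $\log n$ removes this difficulty.

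**Theorem 10** *Let $W$ be closed, let $q=p(\cdot|w_0)$, and assume (C.2). Let $f$ be real-valued and lower semicontinuous, with subanalytic graph. Suppose that, for some $b,\tau,p>0$ and $\omega\in L^2(q)$,*
$$f(w)\ge b|w|^\tau-C,\qquad|h(x,w)-h(x,w')|\le\omega(x)(1+|w|+|w'|)^p|w-w'|.$$
*Then Theorem 1 holds for all weights with $\log n\ll\lambda_n\ll n$, with the constants of the compact set $W_1=\{f\le1\}$.*

(Proof) The set $W_1$ and the restriction of $f$ satisfy (C.1). For an integer $r\ge1$, let $\Omega_r$ be the event that $nR(w)\le-\lambda_nr$ for some $w$ with $f(w)\le r+1$. Below, $p'$ denotes exponents independent of $n$ and $r$.

Put $\eta=e^{-\lambda_nr/(2d)}$. The set $\{f\le r+1\}$ contains an $\eta$-net of at most $Cr^{p'}\eta^{-d}$ points. On this set, $nR$ has Lipschitz constant at most $Cr^{p'}\sum_i\omega(X_i)$. By Markov's inequality, this constant exceeds $1/\eta$ with probability at most $Cnr^{p'}\eta$. Since $E[e^{-nR(w)}]\le1$, each net point satisfies $nR\le1-\lambda_nr$ with probability at most $e^{1-\lambda_nr}$. Therefore
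$$\Pr(\Omega_r)\le Cnr^{p'}e^{-\lambda_nr/(2d)}.$$

If $nR(w)+\lambda_nf(w)\le0$ and $r<f(w)\le r+1$, then $\Omega_r$ occurs. By the Borel–Cantelli lemma, the nonempty closed set $\{nR+\lambda_nf\le0\}$ is almost surely bounded. Hence $\hat w$ exists.

Let $\tilde w$ be a measurable minimizer on $W_1$ that equals $\hat w$ whenever $\hat w\in W_1$. On $\{f\le r+1\}$, we have $nK+n|R|\le Cr^{p'}(n+\sum_i\omega(X_i))$. By the Cauchy–Schwarz inequality,
$$nE\big[|K(\hat w)-K(\tilde w)|+|R(\hat w)-R(\tilde w)|\big]\le Cn^{3/2}\sum_{r\ge1}r^{p'}e^{-\lambda_nr/(4d)}\to0.$$
Now apply Theorem 1 to $\tilde w$. (Q.E.D.)

### 7.2 Learning Coefficient

Consider the three-layer perceptron
$$y=\sum_{j=1}^Ha_j\tanh(b_jx)+\varepsilon.$$
The input $x$ has a density with bounded support, and $\varepsilon$ is an independent standard normal variable. The true parameter $w^*$ has $H_0$ nonzero units, $0\le H_0<H$, and its other coordinates are zero. We assume that the $b_j^*>0$ are distinct and that $0<(a_j^*)^2<2(b_j^*)^2$. The last inequality prevents weight decay from splitting a true unit into copies.

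Let $W$ be a closed ball about the origin with $w^*$ in its interior, and let the penalty be $|w|^2$. Conditions (C.1) to (C.3) hold. By Theorem 10, $W=\mathbf R^{2H}$ is also allowed when $\lambda_n\gg\log n$.

**Theorem 11** *For this machine, $\beta^*=1/2$ if $H_0\ge1$, and $\beta^*=1$ if $H_0=0$. Moreover,*
$$\mu(\beta)=H_0+\frac{k(\beta)}2,\qquad k(\beta)=\#\{k\in\mathbf Z;\ 1\le k\le H-H_0,\ 2k\beta<1\}.$$
*In particular, for $2\le k\le H-H_0$, the symmetry fails at $\lambda_n=cn^{1/(2k)}$ for every $c>0$, and the integral (2) equals $-1/(2k)$.*

The proof uses a known linear independence property (compare Fukumizu, 1996) and the power sums familiar from the Bayesian analysis of this machine (Watanabe, 2009).

(Proof) The functions $\tanh(bx)$ and $x\,\mathrm{sech}^2(bx)$ for distinct $b>0$, together with the odd monomials, are linearly independent. Indeed, a linear relation extends meromorphically to $\mathbf C$. Only the two terms with the largest $b$ have a pole at $i\pi/(2b)$, and the orders of their poles differ. So their coefficients vanish, and induction applies.

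Consequently, at a point of $W_0$, the units with $|b|=b_j^*$ satisfy $\sum a\,\mathrm{sign}(b)=a_j^*$. If there are $r$ such units, their penalty is at least $(a_j^*)^2/r+r(b_j^*)^2$. This is uniquely minimized at $r=1$. Thus $f=|w|^2-|w^*|^2$, and its only minimizer on $W_0$ is $w^*$, up to permutations and sign changes of units. It suffices to study $w\to w^*$.

Let $\nu=H-H_0$. Write $w-w^*=(v,z)$, where $v\in\mathbf R^{2H_0}$ and $z$ contains the $\nu$ redundant units. Put
$$\rho_k=\sum_{j>H_0}a_jb_j^{2k-1},\qquad\rho=(\rho_1,\dots,\rho_\nu).$$
The $\rho_k$ satisfy the linear recurrence with characteristic polynomial $\prod_{j>H_0}(t-b_j^2)$. Its nonleading coefficients are $O(|z|^2)$. So, for small $z$,
$$|\rho_k|\le(C|z|^2)^{\lfloor(k-1)/\nu\rfloor}|\rho|.$$
Write $\tanh t=\sum t_kt^{2k-1}$, where the $t_k$ are bounded and nonzero. The difference $\delta_w$ between the regression function and the true one satisfies, uniformly in $x$,
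$$\delta_w(x)=v\cdot e(x)+\sum_{k=1}^\nu t_k\rho_kx^{2k-1}+o(|v|+|\rho|).\tag{17}$$
Here $e(x)$ lists the functions $\tanh(b_j^*x)$ and $a_j^*x\,\mathrm{sech}^2(b_j^*x)$. Since $K=\|\delta_w\|_2^2/2$, linear independence gives $\sqrt K\asymp|v|+|\rho|$. Also,
$$f=2w^*\cdot(v,0)+|v|^2+|z|^2=|z|^2+O(\sqrt K).$$
If $H_0\ge1$, this gives $\beta^*\ge1/2$, and the curve $w=(1-t)w^*$ gives equality. If $H_0=0$, then $f\ge0$ and $\beta^*=1$. In that case $\sqrt K\le Cf$, so $S_\beta$ is empty for $\beta\ge1/2$, in agreement with the formula.

Let $\beta<1/2$ and $k=k(\beta)\ge1$. The condition $f/K^\beta\to0$ is equivalent to $|z|^2=o(K^\beta)$. For $k<i\le\nu$, it forces
$$|\rho_i|\le C|z|^{2i}=o(\sqrt K).$$

Conversely, prescribe a vector $(v,\rho_1,\dots,\rho_k)$ of length $\epsilon\to0$. Use $k$ redundant units with inner weights $j\epsilon^{1/(2k)}$, $j=1,\dots,k$, and set the others to zero. The Vandermonde system for their outer weights has a solution of size $O(\epsilon^{1/(2k)})$. Then $|z|^2=O(\epsilon^{1/k})=o(\epsilon^{2\beta})$, and $\rho_i=o(\epsilon)$ for $i>k$.

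By equation (17), the admissible limits of $\delta_w/\|\delta_w\|_2$ therefore form the unit sphere of a space of dimension $2H_0+k$. Since $h=\delta_w^2/2-\varepsilon\delta_w$, the set $S_\beta$ is the sphere of radius $\sqrt2$ in a space of centered functions of the same dimension. Hence
$$\mu(\beta)=\tfrac12E[\chi^2_{2H_0+k}]=H_0+k/2.$$
(Q.E.D.)

**Example.** The case $H=2$, $H_0=0$ is the example in Section 2 of Watanabe (2004). With the prior $\pi(w)\propto e^{-|w|^2}$, the learning coefficient is as follows.

| Weight | $\mu$ |
|---|---|
| $1\ll\lambda_n\ll n^{1/4}$ | $1$ |
| $n^{1/4}\ll\lambda_n\ll n^{1/2}$ | $1/2$ |
| $n^{1/2}\ll\lambda_n\ll n$ | $0$ |

At $\lambda_n=n^{1/4}$, all assumptions of Theorem 1 of that paper hold, but $n(E_g+E_t)$ has a negative limit. The proof there treats the derivative of $f$ with respect to $t=\sqrt K$ as bounded. In this example, $f$ has order $t^{1/2}$ along the cheapest curves with limiting direction $x^3$.

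### 7.3 Construction of Learning Algorithms

Within a range (1), the gap $E_g-E_t$ is $2\mu_j/n+o(1/n)$. By Theorem 2(1), tuning the weight inside such a range changes neither error at order $1/n$, even when the tuning uses the data. At a jump, the generalization error is strictly smaller than $-E_t$, so a criterion based on the symmetry is biased there. Equation (3) identifies the missing term.

These results concern a fixed true distribution and are not claimed to be uniform in it. Weights of order $n$ or larger, and maximum likelihood on noncompact sets, are not covered.

## 8 Conclusion

We have determined which diverging weights of order $o(n)$ preserve the symmetry of generalization and training errors in an analytic learning machine. Resolving the Kullback information and the penalty together yields finitely many rational critical exponents. The symmetry holds between them. At each jump of the learning coefficient it is broken, and the total asymmetry has magnitude equal to twice the exponent times the size of the jump.

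## References

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 5–42.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Dacunha-Castelle, D., & Gassiat, E. (1997). Testing in locally conic models, and application to mixture models. *ESAIM: Probability and Statistics*, 1, 285–317.

Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9, 871–879.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22, 1993–2010.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, 2, 807–810.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79, 109–326.

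Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

Knight, K., & Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics*, 28, 1356–1378.

Liu, X., & Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31, 807–832.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 497–540.

Watanabe, S. (2004). Algebraic geometry of singular learning machines and symmetry of generalization and training errors. Manuscript dated October 26, 2004, to which our citations refer. Journal version: *Neurocomputing*, 67 (2005), 198–213.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Watanabe, S. (2018). *Mathematical Theory of Bayesian Statistics*. CRC Press.

Watanabe, S. (2022). Recent advances in algebraic geometry and Bayesian statistics. arXiv:2211.10049.

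Yoshida, J., & Yoshida, N. (2023). Penalized estimation for non-identifiable models. arXiv:2301.09131.
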